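\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand\X{\mathbf{X}}\newcommand\Y{\mathbf{Y}}\newcommand\Z{\mathbf{Z}}
\newcommand\W{\mathbf{W}}\newcommand\V{\mathbf{V}}\newcommand\U{\mathbf{U}}
\newcommand\bA{\mathbf{A}}\newcommand\bB{\mathbf{B}}\newcommand\bC{\mathbf{C}}
\newcommand\bD{\mathbf{D}}\newcommand\bR{\mathbf{R}}\newcommand\bS{\mathbf{S}}
\newcommand\bT{\mathbf{T}}
\newcommand\x{\mathbf{x}}\newcommand\y{\mathbf{y}}\newcommand\z{\mathbf{z}}
\newcommand\w{\mathbf{w}}\newcommand\bc{\mathbf{c}}\newcommand\bs{\mathbf{s}}
\newcommand\eps{\varepsilon}
\newcommand\Yt{\Y^{\mathrm{tot}}}\newcommand\Yi{\Y^{\mathrm{ind}}}\newcommand\Yo{\Y^{\circ}}
\newcommand{\indep}{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
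\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A Complete Front-Door Criterion with Feedback]{A Complete Front-Door Criterion for Models with Feedback and Direct Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Robeva weakened Pearl's sufficient conditions for the front-door formula, and Freni, Henckel and Weichwald then found necessary and sufficient conditions for total effects in acyclic graphs. We give necessary and sufficient conditions for all directed graphs, allowing feedback, latent variables, arbitrary covariates, and effects that bypass the mediators. Two conditions on walks decide whether the front-door functional is the distribution of any counterfactual outcome at all. Adding a third characterizes when it identifies the counterfactual that defines the population intervention indirect effect, and adding a fourth characterizes when it identifies the total effect. Under feedback the answer for finite-valued variables differs from the answer for general variables, and we determine both. In acyclic graphs, an invalid formula fails generically for every choice of finite state spaces, including binary ones.
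\end{abstract}

\maketitle

\section{Introduction}

An identification criterion reads off from a causal graph whether a given functional of the observed distribution equals a causal effect. For covariate adjustment, Pearl's back-door criterion \cite{Pearl} is sufficient, and Shpitser, VanderWeele and Robins \cite{SVR} gave a criterion that is also necessary. Our subject is the front-door functional with treatments $\X$, outcomes $\Y$, mediators $\Z$ and covariates $\W$,
\begin{equation}\label{eq:F}
F(\y\mid\x^*)=\sum_{\w}P(\w)\sum_{\z}P(\z\mid\x^*,\w)\sum_{\x}P(\y\mid\x,\z,\w)P(\x\mid\w).\tag{$*$}
\end{equation}
For acyclic graphs and $\W=\varnothing$, Pearl \cite{Pearl} gave three conditions under which $F(\y\mid\x^*)=P(\y\mid\mathrm{do}(\x^*))$. The main theorem of Wu and Robeva \cite{WR} shows that two weaker ones suffice: no back-door path from $\X$ to $\Z$ is open, and no proper front-door path from $\X$ to $\Y$ is open given $\Z$. Freni, Henckel and Weichwald \cite{FHW} have since obtained necessary and sufficient conditions in this setting, and van der Zander, Mohammadi and Li\'skiewicz \cite{ZML} have treated equivalence classes of acyclic graphs.

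These results leave two questions open. First, they do not cover variables that influence one another in a cycle. Second, when $F$ is not the total effect it may still have a causal meaning. Fulcher et al.\ \cite{Fulcher} gave sufficient assumptions under which it measures an indirect effect, and one would like to know every graph in which $F$ has such a meaning, and what that meaning is.

We answer both questions for simple structural causal models \cite{BFPM}, a standard class of models with feedback that contains all acyclic ones. There are two \emph{regimes}. In the finite regime, variables take finitely many values and ``open'' refers to d-separation. In the general regime, state spaces are arbitrary standard Borel spaces and ``open'' refers to $\sigma$-separation. The two notions of openness agree on acyclic graphs. Walks may repeat vertices and edges, and the colliders of an open walk must lie in the conditioning set itself. A walk from $\X$ is \emph{proper} if it does not return to $\X$, and \emph{causal} if it is proper, directed, and avoids $\W$.

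\begin{theorem}[Main Theorem]\label{thm:main}
Let $G$ be a directed graph, possibly with cycles and latent vertices. Let $\X,\Y,\Z,\W$ be disjoint sets of observed vertices, with $\X,\Y$ nonempty. Consider the following conditions on walks from $\X$ to $\Y$.
\begin{enumerate}
\item[(i)] Every walk that is open given $\X\cup\W$ and meets $\Z$ is causal.
\item[(ii)] No walk that is open given $\X\cup\Z\cup\W$ meets $\Z$.
\item[(iii)] No proper directed walk meets both $\Z$ and $\W$.
\item[(iv)] Every proper directed walk meets $\Z$.
\end{enumerate}
Then, in either regime:
\begin{enumerate}
\item[(a)] $F$ identifies some counterfactual outcome if and only if (i) and (ii) hold. In that case it identifies $\Y(\X,\Z(\x^*,\W),\W)$.
\item[(b)] $F$ identifies $\Y(\X,\Z(\x^*))$ if and only if (i)--(iii) hold.
\item[(c)] $F$ identifies $\Y(\x^*)$, that is, the total effect, if and only if (i)--(iv) hold.
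\end{enumerate}
\end{theorem}

The case of (c) with $G$ acyclic and $\W=\varnothing$ is the characterization of \cite{FHW} in a different form. Our proof does not use that result.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} presents examples, splits Theorem~\ref{thm:main} into sharper statements, and compares it with earlier criteria. Sufficiency is proved in Section~\ref{sec:suff} and necessity in Section~\ref{sec:nec}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Foundations and Problem Statement}

\subsubsection{Notation}
The graph $G$ is a finite directed graph without self-loops on $\V\sqcup\U$, where $\V$ is observed and $\U$ is latent. The edges $u\to v$ and $v\to u$ may both be present. Directed paths may have length zero, so the set $An(\bC)$ of ancestors of $\bC$ contains $\bC$. Throughout,
\[
\bT=\X\cup\W,\qquad \bS=\X\cup\Z\cup\W.
\]

\subsubsection{Causal Models}
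A \emph{structure} on $G$ gives each vertex $v$ a standard Borel state space, a standard Borel noise space, and a measurable equation $v=f_v(Pa(v),\eps_v)$. We require it to be \emph{simple}: the equations of any set of vertices have exactly one solution for all values of the noises and of the remaining vertices. The solution maps are measurable, since their graphs are Borel. A \emph{model} is a structure together with laws for the noises $\eps_v$, which are independent. The finite regime consists of the models whose state and noise spaces are finite. The general regime consists of all models.

\textbf{Standing Assumption.} The law of $\V$ has the same null sets as a product of probability measures. This extends the strict positivity assumed in \cite{WR} to general state spaces. Sums in \eqref{eq:F} are read as integrals. Under this assumption $F(\cdot\mid\x^*)$ is, for almost every $\x^*$, independent of the chosen versions of the conditional laws.

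\subsubsection{Interventions}
We write $v(\bc)$ for the value of $v$ when the equations of $\bC$ are replaced by $\bC=\bc$. It is a function of $\bc$ and $\eps$, and random values may be substituted for $\bc$. Uniqueness of solutions gives two rules.
\begin{itemize}
\item \emph{Exclusion.} Let $v\notin\bC$, and let $\bA$ consist of the vertices with a directed path to $v$ that avoids $\bC$. Then $v(\bc)$ depends only on $\eps_{\bA}$ and on the entries of $\bc$ at parents of $\bA$.
\item \emph{Composition.} If $\bB\cap\bC=\varnothing$, then $v(\bc)=v(\bc,\bB(\bc))$. In particular $v=v(\bB)$.
\end{itemize}
Together they show that $v(\x^*)=v$ when $v$ is not a descendant of $\X$.

\subsubsection{The Identification Problem}
\begin{definition}
A \emph{counterfactual outcome} assigns to each structure a jointly measurable function $\Y^\dagger(\x^*,\eps)$ with values in the state space of $\Y$. The functional $F$ \emph{identifies} $\Y^\dagger$ if, in every model of the regime, $F(\cdot\mid\x^*)$ is the law of $\Y^\dagger(\x^*,\eps)$ for almost every $\x^*$.
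\end{definition}

The only restriction is that the outcome of a unit may not depend on the noise laws of the population. All nested counterfactuals are covered, among them
\[
\Yt=\Y(\x^*),\qquad \Yi=\Y(\X,\Z(\x^*)),\qquad \Yo=\Y(\X,\Z(\x^*,\W),\W).
\]
The law of $\Yt$ is $P(\y\mid\mathrm{do}(\x^*))$. In $\Yi$ the treatments keep their factual values while the mediators respond to $\x^*$. The contrast $E[\Y]-E[\Yi]$ is the population intervention indirect effect of \cite{Fulcher}. In $\Yo$ the covariates are also held at their factual values throughout.

\subsection{Technical Background and Tools}

\subsubsection{Open Walks}
A walk is a sequence of consecutive edges, each traversed in either direction. It is \emph{directed} if all its edges point forward. An interior occurrence of a vertex is a \emph{collider} if both adjacent edges point into it, and a \emph{non-collider} otherwise.

\begin{definition}
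In the general regime, an edge is \emph{leaky} if it lies on a directed cycle of $G$. In the finite regime, no edge is leaky. A walk is \emph{open given} $\bC$ if every collider lies in $\bC$ and, at every non-collider lying in $\bC$, each adjacent edge of the walk that points away from it is leaky.
\end{definition}

No condition is placed on the two endpoints. A later return to the starting vertex is treated like any other interior occurrence.

\subsubsection{The Markov Property}
\begin{theorem}[{\cite{FM17}; \cite[Theorem 6.3]{BFPM}}]\label{thm:markov}
In either regime, if $\bA,\bB,\bC$ are disjoint sets of vertices and no walk from $\bA$ to $\bB$ is open given $\bC$, then $\bA\indep\bB\mid\bC$. Positivity is not required.
\end{theorem}

This says that $\sigma$-separation is sound for simple models and d-separation for discrete simple models; the discrete case goes back to \cite{PD}. The references allow colliders in $An(\bC)$. That gives the same separation relation, because such a collider can be replaced by a detour down to $\bC$ and back. We need a version for noises.

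\begin{lemma}\label{lem:noise}
Let $\bA,\bB,\bR,\bC$ be disjoint. Suppose that no walk open given $\bC$ starts with an edge out of a vertex of $\bA$ and either ends in $\bR$, or ends at a vertex of $\bB$ with an edge out of that vertex. Then $\eps_{\bA}\indep(\bR,\eps_{\bB})\mid\bC$.
\end{lemma}

\begin{proof}
For $v\in\bA\cup\bB$, make $\eps_v$ a new vertex whose only edge is $\eps_v\to v$. This preserves simplicity, the regime and the leaky edges. If the independence fails, Theorem~\ref{thm:markov} gives an open walk from $\eps_{\bA}$ to $\bR\cup\eps_{\bB}$. A shortest one has no new vertex in its interior. It begins $\eps_a\to a$, and since $a\notin\bC$ cannot be a collider, the next edge points out of $a$. The same applies at the other end if the walk ends in $\eps_{\bB}$. Deleting the new edges leaves a forbidden walk.
\end{proof}

\section{Main results}\label{sec:main}

We begin with three examples, in which the vertices $U,U_1,U_2$ are latent.

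\begin{example}[Walks are needed]
Take $Z_2\to X\to Z_1\to Y$ and $\Z=\{Z_1,Z_2\}$. Conditions (i)--(iv) hold, although the back-door path $X\leftarrow Z_2$ violates the criterion of \cite{WR}. Now add $X\leftarrow U\to Y$. No path from $X$ to $Y$ contains $Z_2$, but the walk $X\leftarrow Z_2\to X\leftarrow U\to Y$ violates (i). So $F$ identifies no counterfactual outcome. Moving $Z_2$ from $\Z$ to $\W$ restores all four conditions.
\end{example}

\begin{example}[The three targets differ]
Take $X\to W\to Z\to Y$, $X\to Z$, $X\to Y$, and a common parent $U$ of $X,W,Y$. Conditions (i) and (ii) hold, while (iii) and (iv) fail. Thus $F$ identifies $\Yo$ but neither $\Yi$ nor $\Yt$. After deleting $W\to Z$ it also identifies $\Yi$. After further deleting $X\to Y$ it identifies $\Yt$.
\end{example}

\begin{example}[The two regimes differ]\label{ex:cycle}
Let $\Z=\{Z_1,Z_2\}$ and $\W=\varnothing$ in the graph
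\[
X\to Z_1\to Y,\qquad Z_1\rightleftarrows Z_2,\qquad X\leftarrow U_1\to Y,\qquad Z_2\leftarrow U_2\to Y.
\]
In the finite regime (i)--(iv) hold. In the general regime $Z_1\to Z_2$ is leaky, and $X\to Z_1\to Z_2\leftarrow U_2\to Y$ violates (ii). The front-door formula is therefore correct in every finite model of this graph and wrong in some other model. Without $U_2$ it is correct in both regimes.
\end{example}

Theorem~\ref{thm:main} follows at once from the next two theorems, each of which holds in either regime.

\begin{theorem}[Sufficiency]\label{thm:suff}
Suppose (i) and (ii) hold. In every model, for every measurable set $B$ and almost all $(\x^*,\x,\w)$,
\begin{equation}\label{eq:strata}
\int P(\Y\in B\mid\x,\z,\w)\,P(d\z\mid\x^*,\w)=P(\Yo\in B\mid\X=\x,\W=\w).
\end{equation}
Hence $F$ identifies $\Yo$. Moreover, (iii) implies $\Yo=\Yi$, and (iv) implies $\Yi=\Yt$.
\end{theorem}

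\begin{theorem}[Necessity]\label{thm:nec}
If (i) or (ii) fails, there is a single structure on which every counterfactual outcome disagrees with $F$ for some choice of noise laws. If (iii) fails, $F$ identifies neither $\Yi$ nor $\Yt$. If (iv) fails, $F$ does not identify $\Yt$.
\end{theorem}

Necessity rests on an algebraic fact about directed acyclic graphs (DAGs). It also shows that in a DAG the counterexamples are typical and need no large state spaces.

\begin{theorem}[Prescribed State Spaces]\label{thm:poly}
Let $G$ be a DAG. Give every vertex, observed or latent, a finite state space with at least two values, and let $\theta$ be the collection of conditional probability tables. For any $\x^*$ and $\y$, the rational function $\theta\mapsto F(\y\mid\x^*)$ is a polynomial if and only if (i) and (ii) hold. If any of (i)--(iv) fails, then $F(\y\mid\x^*)\ne P(\y\mid\mathrm{do}(\x^*))$ for Lebesgue-almost every $\theta$.
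\end{theorem}

\subsection{Discussion and Implications}

Let $G_{\underline{\X}}$ and $G_{\overline{\X}}$ be $G$ without the edges out of $\X$ and into $\X$, respectively. As noted in \cite{FHW,ZML}, the hypotheses of Wu and Robeva imply the two d-separations below. Their theorem is therefore a consequence of Theorem~\ref{thm:main}(c).

\begin{proposition}
Let $G$ be a DAG and $\W=\varnothing$. If $\X$ is d-separated from $\Z$ in $G_{\underline{\X}}$, and from $\Y$ given $\Z$ in $G_{\overline{\X}}$, then (i)--(iv) hold.
\end{proposition}

\begin{proof}
Condition (iii) is vacuous, and the second separation gives (iv). By the first, every collider-free walk between $\X$ and $\Z$ uses an edge out of $\X$.

Let $\pi$ be a walk from $\X$ to $\Y$, open given $\X$, with an occurrence $z$ of $\Z$. Its colliders are exactly its interior occurrences of $\X$. If there were one, the segment joining $z$ to the nearest one would be collider-free with no edge out of $\X$. So $\pi$ has no collider, and its first edge must leave $\X$. It is thus causal, proving (i).

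Now let $\pi$ be open given $\X\cup\Z$ and meet $\Z$. By the second separation it uses an edge into $\X$, so some occurrence of $\X$ has only incoming edges on $\pi$. A shortest segment joining such an occurrence to $\Z$ is collider-free and has no edge out of $\X$. This contradiction proves (ii).
\end{proof}

Identity \eqref{eq:strata} shows that the criterion also identifies the effect within each stratum of $(\X,\W)$, for instance among the treated. The conditions can be tested in linear time. After computing the strongly connected components, run a Bayes-ball search \cite{Shachter} whose state records the current vertex, the direction and leakiness of the last edge, and boundedly many flags such as ``has met $\Z$'' and ``is still causal''.

For DAGs, validity of the front-door formula in linear Gaussian models implies its validity in all models \cite[Corollary 4.12]{FHW}. This fails under feedback. In a linear Gaussian model of Example~\ref{ex:cycle} the Jacobian is constant, so the density is a product of one factor for each equation. Hence $X\indep U_2\mid\Z$ and $U_1\indep(\Z,U_2)\mid X$, which gives
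\[
F(y\mid x^*)=\int p(u_1)\,p(\z,u_2\mid x^*)\,p(y\mid z_1,u_1,u_2)\,du_1\,du_2\,d\z=p(y\mid\mathrm{do}(x^*)).
\]
Yet the formula is invalid in the general regime.

The closest earlier results for graphs with cycles that we know of give sufficient conditions. They are the causal calculus of Forr\'e and Mooij \cite{FM19} and, for a different target, a front-door criterion for summary graphs of time series \cite{Assaad}.

\section{Proof of Theorem \ref{thm:suff}}\label{sec:suff}

\noindent\textbf{Step 0: Splitting the noise.}
Let $\bD$ be the set of vertices with a directed path to $\Y$ that avoids $\bT$. Let $\bD'\subseteq\bD$ be the set of those with such a path avoiding $\bS$. Call $v\in\bD$ \emph{confounded} if some walk $\alpha_v$ from $\X$ to $v$ is open given $\bT$ and ends with an edge out of $v$. Put
\[
\bD_1=\{v\in\bD: v\text{ is confounded}\},\qquad \bD_0=\bD\setminus\bD_1,\qquad \bD_2=\bD_0\cap\bD'.
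\]
Write $\eps_j$ for $\eps_{\bD_j}$, so that $\eps_2$ is a subvector of $\eps_0$. Write $\Z_D=\Z\cap\bD$.

Let $v\in\bD_1$, and let $\delta$ be any directed walk from $v$ to $\Y$ avoiding $\bT$. The concatenation $\alpha_v\delta$ is open given $\bT$ and is not directed. By (i) it avoids $\Z$. Consequently $\alpha_v$ is also open given $\bS$, we have $\bD_1\subseteq\bD'$, and no directed path avoiding $\bT$ leads from $\bD_1$ to $\Z_D$. By exclusion there are measurable functions $g,h$ with
\begin{equation}\label{eq:gh}
\Y(\x,\z,\w)=g(\x,\z_D,\w,\eps_1,\eps_2),\qquad \Z_D(\x,\w)=h(\x,\w,\eps_0).
\end{equation}

\medskip\noindent\textbf{Step 1: Three independences.}
We claim that
\[
\text{(I)}\ \ \eps_0\indep(\X,\eps_1)\mid\W,\qquad
\text{(II)}\ \ \eps_2\indep(\X,\eps_1)\mid\Z,\W,\qquad
\text{(III)}\ \ \eps_1\indep\Z\mid\X,\W.
\]
In each case we suppose that a walk $\gamma$ of the kind forbidden in Lemma~\ref{lem:noise} exists.
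\begin{enumerate}
\item[(I)] Here $\gamma$ is open given $\W$ and starts with an edge out of some $u\in\bD_0$. If it meets $\X$, stop it at its first vertex in $\X$. Otherwise it ends at some $v\in\bD_1$, and we continue it along the reverse of $\alpha_v$; the junction is a non-collider outside $\bT$. Either way we obtain a walk from $u$ to $\X$ that is open given $\bT$. So $u$ is confounded, a contradiction.

\item[(II)] Here $\gamma$ is open given $\Z\cup\W$ and starts with an edge out of some $u\in\bD_2$. For $v\in\bD_1$ we know that $v\notin\bS$ and that $\alpha_v$ is open given $\bS$. The construction in (I), reversed, therefore gives a walk $\beta$ from $\X$ to $u$ that is open given $\bS$ and ends with an edge out of $u$. Continue $\beta$ by a directed path from $u$ to $\Y$ avoiding $\bS$. By (ii) the result avoids $\Z$. Then $\beta$ is open given $\bT$ and $u$ is confounded, a contradiction.

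\item[(III)] Here $\gamma$ is open given $\bT$ and starts with an edge out of some $v\in\bD_1$. Stop it at its first vertex $z\in\Z$. With $\delta$ as in Step 0, consider the walk $\alpha_v\gamma\gamma^{-1}\delta$, which goes to $z$ and retraces its steps. It meets $\Z$ only at the turning point. If the last edge of $\gamma$ points into $z$, the turning point is a collider, and the walk is open given $\bS$. This violates (ii). Otherwise the walk is open given $\bT$ and violates (i).
\end{enumerate}

\medskip\noindent\textbf{Step 2: Evaluating the functional.}
Let $\mu(\cdot\mid\w)$, $\nu(\cdot\mid\x,\w)$ and $\lambda(\cdot\mid\z,\w)$ be the conditional laws of $\eps_0$, $\eps_1$ and $\eps_2$, respectively. Set
\[
g_B(\x,\z_D,\w,e_2)=\nu\bigl(\{e_1: g(\x,\z_D,\w,e_1,e_2)\in B\}\mid\x,\w\bigr).
\]
By (II) and (III), the law of $(\eps_1,\eps_2)$ given $\bS$ is $\nu\otimes\lambda$. Since $\Y=\Y(\X,\Z,\W)$, we may use the version
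\[
P(\Y\in B\mid\x,\z,\w)=\int g_B(\x,\z_D,\w,e_2)\,\lambda(de_2\mid\z,\w).
\]
By (II), $P(d\z\mid\x^*,\w)\lambda(de_2\mid\z,\w)$ is the law of $(\Z,\eps_2)$ given $\X=\x^*$ and $\W=\w$. Under this conditioning $\Z_D=h(\x^*,\w,\eps_0)$, and by (I) the law of $\eps_0$ is $\mu(\cdot\mid\w)$. So for almost all $(\x^*,\w)$ and all $\x$, the left side of \eqref{eq:strata} equals
\[
\int g_B\bigl(\x,h(\x^*,\w,e_0),\w,e_2\bigr)\,\mu(de_0\mid\w),
\]
where $e_2$ is the subvector of $e_0$ indexed by $\bD_2$.

On the other hand, \eqref{eq:gh} gives $\Yo=g(\X,h(\x^*,\W,\eps_0),\W,\eps_1,\eps_2)$. By (I), the law of $(\eps_0,\eps_1)$ given $(\X,\W)$ is $\mu\otimes\nu$. The right side of \eqref{eq:strata} is thus the same integral. By the standing assumption and Fubini's theorem, for almost every $\x^*$ we may integrate \eqref{eq:strata} against $P(d\x,d\w)$. This shows that $F$ identifies $\Yo$.

\medskip\noindent\textbf{Step 3: The other two targets.}
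Assume (iii). Call a vertex \emph{upstream} if it has a directed path to $\Y$ avoiding $\X$. By exclusion, $\Y(\x,\z,\w)$ depends on $\z$ and $\w$ only through their upstream entries.

Let $Z\in\Z$ be upstream. Then $Z(\x^*,\w)$ involves only those covariates that have a directed path to $Z$ avoiding $\X$. By (iii), none of them is a descendant of $\X$. Hence
\[
Z(\x^*,\W)=Z(\x^*,\W(\x^*))=Z(\x^*).
\]
In the same way, if $W\in\W$ is upstream, then $W(\x,\z)$ involves only mediators that are not descendants of $\X$. Hence $W(\X,\Z(\x^*))=W(\X,\Z)=W$. By composition,
\[
\Yi=\Y\bigl(\X,\Z(\x^*),\W(\X,\Z(\x^*))\bigr)=\Y(\X,\Z(\x^*,\W),\W)=\Yo.
\]
Finally, under (iv), exclusion shows that $\Y(\x,\z)$ does not depend on $\x$. Therefore $\Yi=\Y(\x^*,\Z(\x^*))=\Yt$. \qed

\section{Proof of Theorems \ref{thm:nec} and \ref{thm:poly}}\label{sec:nec}

The probability of a counterfactual event is a polynomial in the noise probabilities. Steps 0--3 show that, in a DAG, a violation of (i) or (ii) gives $F$ a pole. Steps 4--6 transfer this obstruction to graphs with cycles, and Step 7 treats (iii) and (iv).

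\medskip\noindent\textbf{Step 0: Reduction to a subgraph.}
In Steps 0--3 the setting is that of Theorem~\ref{thm:poly}. We work in the ring of real polynomials in the free entries of the tables $\theta_v$, which has unique factorization. The probability of any event has degree at most one in each table.

Permuting the values of a vertex acts on this ring by an invertible affine substitution. So if $F(\y\mid\x^*)$ is a polynomial for one pair $(\x^*,\y)$, it is one for all pairs. It remains so after all outcomes but one are summed out. Next let $H$ be a subgraph. Restrict to tables that use only the edges of $H$ and are uniform at vertices outside $H$. Then $F$ becomes the functional of $H$, with $\X,\Z,\W$ intersected with $H$, and a polynomial stays a polynomial. To show that $F$ is not a polynomial we may therefore keep a single outcome $Y$ and pass to any subgraph containing it.

\medskip\noindent\textbf{Step 1: Prime factors of a marginal.}
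Let $\bC$ be a set of vertices with $Y\notin\bC$. A \emph{$\bC$-component} is a connected component of the graph on $An(\bC)$ formed by the edges whose tails lie outside $\bC$. A vertex of $\bC$ \emph{touches} a component $K$ if it lies in $K$ or is a parent of a vertex of $K$. We call $K$ \emph{relevant} if some vertex of $K$ has a directed path to $Y$ avoiding $\bC$. Summing out the non-ancestors of $\bC$ gives
\[
P(\bc)=\prod_K q_K(\bc),\qquad q_K(\bc)=\sum_{\text{values of }K\setminus\bC}\ \prod_{v\in K}\theta_v(v\mid Pa(v)).
\]
This is the c-component factorization of Tian and Pearl \cite{TP}, with all vertices outside $\bC$ regarded as latent.

\begin{lemma}\label{lem:prime}
The polynomial $q=q_K(\bc)$ is irreducible, and has degree exactly one in each table of $K$. It does not divide
\begin{enumerate}
\item[(a)] $P(\bc')$, if $\bc'$ differs from $\bc$ at a vertex touching $K$;
\item[(b)] $P(\mathbf b)$, for any value $\mathbf b$ of a set $\bB\subset\bC$ that omits a vertex touching $K$;
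\item[(c)] $P(y,\bc)$, if $K$ is relevant.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark one value of each vertex, using $\bc$ on $\bC$ and $y$ on $Y$. Given $v\in K$, choose a directed path from $v$ to $\bC$ that meets $\bC$ only at its end. This path lies in $K$. Specialize all tables other than $\theta_v$ as follows. Each later vertex on the path takes its marked value exactly when its predecessor does, and each remaining vertex is constant at its marked value. Then $q$ becomes the entry of $\theta_v$ at the marked values of $v$ and its parents. So $q$ has degree one in $\theta_v$.

If $u\to v$ with $u\notin\bC$, leave $\theta_u$ free as well. Then $q$ becomes $\sum_a\alpha_a\beta_a$, where $\alpha$ is a distribution of $u$, and $\beta_a$ is the probability that $v$ is marked when $u=a$. This is not a function of $\alpha$ times a function of $\beta$. In a factorization of $q$, each table occurs in only one factor, because degrees add. Hence $\theta_u$ and $\theta_v$ occur in the same factor. Since $K$ is connected, $q$ is irreducible.

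(a) The other components involve other tables, so it suffices to show that $q_K(\bc')$ is not proportional to $q$. If $\bc'$ and $\bc$ differ within $K$, make every vertex constant at its marked value. Then $q=1$, while the nonzero polynomial $q_K(\bc')$ vanishes. Otherwise they differ at a parent of some $v\in K$. The specialization above then sends $q$ and $q_K(\bc')$ to entries of $\theta_v$ at different parent configurations, and these vary independently.

(b) Permute the values of the omitted vertex so that its marked value moves. This fixes $P(\mathbf b)$ and sends $q$ to some $q_K(\bc')$ as in (a). If $q$ divided $P(\mathbf b)$, so would the product $q\,q_K(\bc')$. That is impossible, as the product has degree two in the tables of $K$.

(c) If $q$ divided $P(y,\bc)$, then by degrees neither $P(y,\bc)/q$ nor $P(\bc)/q$ would involve the tables of $K$. Nor would $P(y\mid\bc)$. Take $v\in K$ with a directed path to $Y$ avoiding $\bC$, and specialize as above along this path. Then $P(\bc)=1$, and $P(y\mid\bc)$ is an entry of $\theta_v$, a contradiction.
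\end{proof}

\begin{lemma}\label{lem:walk}
Let $\bC$ be $\bT$ or $\bS$. Let $\pi$ be a walk from $\X$ to $Y$ in a DAG that is open given $\bC$ and is not directed. Let $\pi_0$ be its initial segment ending with its last backward edge. Then $\pi_0$ lies in $An(\bC)$, and some relevant $\bC$-component is touched by every vertex of $\pi$ that lies in $\bC$.
\end{lemma}

\begin{proof}
From any vertex of $\pi_0$, following arrows along $\pi_0$ leads to a collider or to the first vertex. So $\pi_0$ lies in $An(\bC)$. The only occurrence of $\bC$ that can be the tail of an edge of $\pi$ is the initial one. Hence the later vertices of $\pi_0$ lie in one component, which the first vertex touches. The part of $\pi$ from the end of $\pi_0$ to $Y$ is directed and avoids $\bC$, so this component is relevant.
\end{proof}

\medskip\noindent\textbf{Step 2: Finding a pole.}
Let $\pi=(v_0,\dots,v_n)$ violate (i) or (ii). Put $Y=v_n$, and pass to the subgraph $H$ formed by the edges of $\pi$.

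\smallskip\noindent\emph{Case 1: some relevant $\bS$-component $K$ of $H$ is touched by both $\X$ and $\Z$.}
By Lemma~\ref{lem:walk}, this is so whenever $\pi$ violates (ii). Pass to the smaller subgraph formed by the edges with heads in $K$ and one directed path from $K$ to $Y$ avoiding $\bS$. There $K$ is still a relevant component with the same touching vertices, and every remaining vertex of $\bS$ touches it. Write
\[
F(y\mid\x^*)=\sum_{\x,\z,\w}\frac{P(y,\x,\z,\w)\,P(\x^*,\z,\w)\,P(\x,\w)}{P(\x,\z,\w)\,P(\x^*,\w)}.
\]
Fix $\bs=(\x,\z,\w)$ with $\x\neq\x^*$. The prime $q_K(\bs)$ divides $P(\bs)$. By Lemma~\ref{lem:prime} it divides no other $P(\bs')$, no $P(\x',\w')$, and not $P(y,\bs)$. So it occurs in the reduced denominator of exactly one summand, and $F$ is not a polynomial.

\smallskip\noindent\emph{Case 2: there is no such component.}
Then $\pi$ violates (i), so it is open given $\bT$, meets $\Z$, and is not directed.

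We first show that $\Z$ touches every relevant $\bS$-component $K$. The indices $i$ with $v_i\in An(\bS)$ form an initial segment, because $\pi_0$ lies in $An(\bT)$ and the rest of $\pi$ is directed. Choose $i$ with $v_i\in K\setminus\bS$, and an index $j$ nearest to $i$ with $v_j\in\Z$. Both indices are positive and lie in that segment. The edges of $\pi$ between them have tails outside $\bT$, and the only tail that can lie in $\Z$ is $v_j$. Thus $v_j$ touches $K$. By the hypothesis of this case, $\X$ touches no relevant $\bS$-component.

Next we show that $\X$ and $Y$ are d-separated given $\Z\cup\W$ in $H$. Otherwise, starting an open walk at its last vertex in $\X$ gives a walk $\rho$ from $\X$ to $Y$ that is open given $\bS$. By Lemma~\ref{lem:walk} and the previous paragraph, $\rho$ must be directed. Its first edge is then $v_0\to v_1$, the only edge of $H$ that can have its tail in $\X$. But $v_1$ lies on $\pi_0$, hence in $An(\bS)$, and $\rho$ shows that its component is relevant and touched by $\X$. This is a contradiction.

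It follows that $P(y\mid\x,\z,\w)=P(y\mid\x^*,\z,\w)$, and so
\[
F(y\mid\x^*)=\sum_{\w}\frac{P(\w)\,P(y,\x^*,\w)}{P(\x^*,\w)}.
\]
Lemma~\ref{lem:walk} gives a relevant $\bT$-component $L$ touched by every vertex of $\bT$ in $H$. Fix $\w$. By Lemma~\ref{lem:prime}, the prime factor $q_L(\x^*,\w)$ of $P(\x^*,\w)$ divides no other $P(\x^*,\w')$, and it divides neither $P(\w)$ nor $P(y,\x^*,\w)$. Again $F$ is not a polynomial.

\medskip\noindent\textbf{Step 3: Proof of Theorem~\ref{thm:poly}.}
Steps 0--2 show that $F$ is not a polynomial if (i) or (ii) fails. For the converse, use the \emph{table realization}. The noise of $v$ consists of independent draws $\xi_{v,a}\sim\theta_v(\cdot\mid a)$, one for each parent configuration $a$, and the equation is $v=\xi_{v,Pa(v)}$. This structure does not depend on $\theta$, and every event determined by the noise has a probability that is polynomial in $\theta$. Under (i) and (ii), Theorem~\ref{thm:suff} therefore shows that $F$ is a polynomial.

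For the last assertion it suffices, as in \cite{Meek}, to show that the rational function $F(\y\mid\x^*)-P(\y\mid\mathrm{do}(\x^*))$ is nonzero. This is clear if (i) or (ii) fails, since the second term is a polynomial. If (iii) or (iv) fails, restrict as in Step 0 to a violating directed path. If the path avoids $\Z$, then $F(y\mid\x^*)=P(y)$. If it meets $\W$, then $Y$ is independent of $\X$ both given $\W$ and given $\Z\cup\W$, and again $F(y\mid\x^*)=P(y)$. But $P(y\mid\mathrm{do}(\x^*))\neq P(y)$ when the first vertex is uniform and each later vertex nearly copies whether its predecessor is marked, with $\x^*$ and $y$ marked. This proves Theorem~\ref{thm:poly}.

\medskip\noindent\textbf{Step 4: Unrolling a walk.}
Now let $G$ be arbitrary. We give each occurrence on a walk its own coordinate, in the spirit of completeness proofs for cluster graphs \cite{FA}. Let $\pi=(v_0,\dots,v_n)$ violate (i) or (ii), and let $\bC$ be $\bT$ or $\bS$ accordingly.

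Form a path with distinct vertices $c_0,\dots,c_n$, oriented like $\pi$, and call $v_i$ the \emph{host} of $c_i$. Call $c_i$ \emph{private} if the occurrence $v_i$ is a non-collider in $\bC$. Give each private $c_i$ a new child $c_i'$ with the same host. All vertices that are not private, including the $c_i'$, are \emph{public}. The resulting graph $\hat G$ is a tree, hence a DAG. Let $\hat\X,\hat\Z,\hat\W,\hat\bC$ consist of the public vertices hosted by $\X,\Z,\W,\bC$, and take $c_n$ as the outcome.

Follow the path, making the detour $c_i\to c_i'\leftarrow c_i$ at each private vertex. This walk is open given $\hat\bC$ and meets $\hat\Z$. If $\pi$ violates (i), then it has a backward edge or an interior non-collider in $\bT$, so the new walk is not directed. Thus $\hat G$ violates (i) or (ii). Give its vertices the values $\pm1$. By Theorem~\ref{thm:poly}, its front-door functional $\hat F(\theta)$, evaluated at $c_n=1$ and $\hat\x^*=(1,\dots,1)$, is not a polynomial.

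In the finite regime there are no private vertices. In the general regime, every edge of the path that leaves a private vertex lies over a leaky edge of $G$. We must pass information along such an edge without revealing it in the state of any vertex.

\medskip\noindent\textbf{Step 5: A hidden channel along a cycle.}
Spirtes \cite{Spirtes} observed that the Jacobian of a nonlinear cycle creates conditional dependence. We use this to produce correlated secret keys. Let $u_0\to u_1\to\dots\to u_{m-1}\to u_0$ be a directed cycle, with $m\ge2$. On the circle $\mathbb T=\mathbb R/\mathbb Z$, let $\phi(r)=\frac12\operatorname{dist}(r,\mathbb Z)$. Let $s(r)=1$ on $[0,\frac12)$ and $s(r)=-1$ on $[\frac12,1)$, so that $\phi'=s/2$ almost everywhere. Give $u_j$ a coordinate $r_j\in\mathbb T$, with equations
\begin{equation}\label{eq:loop}
r_0=a\,\phi(r_{m-1})+\eta_0,\qquad r_1=b\,\phi(r_0)+\eta_1,\qquad r_j=r_{j-1}+\eta_j\quad(2\le j<m).
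\end{equation}
Here $\eta_j$ is uniform on $\mathbb T$ and is part of the noise of $u_j$, while $a$ and $b$ are fair signs in the noises of $u_0$ and $u_1$. All of these are independent. Define
\[
k=a\,s(r_{m-1}),\qquad k'=-b\,s(r_0).
\]
The vertex $u_0$ can compute $k$, and $u_1$ can compute $k'$, each from its parents and its own noise.

\begin{lemma}\label{lem:key}
The system \eqref{eq:loop} is simple. The variables $r=(r_0,\dots,r_{m-1})$, $k$ and $\zeta=kk'$ are independent. The first two are uniform, and $P(\zeta=1)=5/8$.
\end{lemma}

\begin{proof}
Composing the equations around the cycle gives a self-map of $\mathbb T$ with Lipschitz constant at most $1/4$, which has a unique fixed point. Every proper subsystem is acyclic. So the system is simple.

For fixed $a,b$, the map $r\mapsto\eta$ is therefore a piecewise affine bijection of $\mathbb T^m$. Its Jacobian determinant is
\[
1-\tfrac14\,ab\,s(r_{m-1})s(r_0)=1+\tfrac14\zeta.
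\]
Thus $(r,a,b)$ has density $\frac14(1+\frac14\zeta)$. For fixed $r$ the map $(a,b)\mapsto(k,\zeta)$ is a bijection. So $(r,k,\zeta)$ has the same density, which depends only on $\zeta$.
\end{proof}

\medskip\noindent\textbf{Step 6: Realizing $\hat G$ on $G$.}
Take the table realization of $\hat G$, with $P(\xi_{c,a}=1)=\theta_{c,a}\in(0,1)$, and assign the noise of each vertex to its host. The state of a vertex of $G$ lists the public vertices that it hosts, or is a fair sign if it hosts none. A private vertex is computed inside the equation of its host and is not stored in the state. Edges out of public vertices are implemented by reading the state of a parent in $G$. The edges $c_i\to c_i'$ are implemented within a single equation.

Each remaining edge $c\to d$ lies over a leaky edge $u_0\to u_1$. Choose a cycle through that edge, and add a fresh copy of the coordinates \eqref{eq:loop} to the states along it. Add also the coordinate $t=kc$ to the state of $u_0$, so that $k$ acts as a one-time pad. In computing $d$, the host $u_1$ uses $tk'=c\zeta$ in place of $c$.

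This structure is simple. Indeed, for any set of equations, first solve the copies of \eqref{eq:loop}, which involve no other coordinates. The other coordinates are then determined one at a time in a topological order of $\hat G$. The structure does not depend on $\theta$, and in the finite regime it is finite.

The values of the vertices of $\hat G$ are functions of the $\xi$'s and $\zeta$'s alone. They form a Bayesian network on $\hat G$ with positive tables $\Lambda\theta$, where $\Lambda$ averages over the sign flips $\zeta$. The map $\Lambda$ is linear and invertible: on each table it is a tensor product of identity matrices and copies of $\frac18\left(\begin{smallmatrix}5&3\\3&5\end{smallmatrix}\right)$. By Lemma~\ref{lem:key}, the keys $k$ are independent fair signs given all the $\xi$'s, $\zeta$'s and $r$'s. So all the added coordinates are uniform, mutually independent, and independent of the values on $\hat G$. Hence the standing assumption holds, and the added coordinates drop out of \eqref{eq:F}:
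\begin{equation}\label{eq:transfer}
F(c_n=1\mid\x^*)=\hat F(\Lambda\theta)\quad\text{for almost every $\x^*$ with }\hat\x^*=(1,\dots,1).
\end{equation}

Let $\Y^\dagger$ be any counterfactual outcome. The probability that the $c_n$-coordinate of $\Y^\dagger(\x^*,\eps)$ equals $1$ is a finite sum $\sum_\xi P_\theta(\xi)\,\psi(\x^*,\xi)$, where $\psi\in[0,1]$ does not depend on $\theta$. Its uniform average over the values $\x^*$ in \eqref{eq:transfer} is thus a polynomial in $\theta$. If $F$ agreed with $\Y^\dagger$ for every $\theta$, the rational function $\hat F$ would agree with a polynomial on a nonempty open set. This contradicts Step 4 and proves the first assertion of Theorem~\ref{thm:nec}.

\medskip\noindent\textbf{Step 7: Conditions (iii) and (iv).}
Let $\pi$ be a proper directed walk that violates (iii) or (iv). Unroll it into a chain $c_0\to\dots\to c_n$ with all vertices public, and realize the chain on $G$ as a finite model. Let $c_0$ be a fair sign, and let each later $c_i$ be $c_{i-1}$ times an independent sign of mean $1/2$.

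As in Step 3, $F$ gives $c_n$ its observational law, which has mean $0$. Only $c_0$ is hosted by $\X$, so in $\Yt$ the coordinate $c_n$ has mean $\pm2^{-n}$. Hence $F$ does not identify $\Yt$.

If $\pi$ violates (iii), consider the last $c_i$ hosted by $\Z$. In $\Yi$ it is set to its value under $\x^*$, and no later coordinate is intervened on. So $c_n$ has the same value in $\Yi$ as in $\Yt$, and $F$ does not identify $\Yi$ either. \qed

\section{Concluding Remarks and Further Questions}

On any directed graph, the front-door functional either identifies $\Yo$ or identifies no counterfactual outcome, and Conditions (i) and (ii) decide which. Conditions (iii) and (iv) then decide whether it gives the indirect or the total effect.

Our counterexamples on cyclic graphs use vector-valued states. We have not determined the criterion for cyclic graphs whose state spaces are prescribed in advance, nor for models that are not simple. It would also be of interest to extend parts (a) and (b) of Theorem~\ref{thm:main} to the equivalence classes studied in \cite{ZML}.

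\begin{thebibliography}{99}

\bibitem{Assaad} C. K. Assaad. Towards identifiability of micro total effects in summary causal graphs with latent confounding: extension of the front-door criterion. arXiv:2406.05805, 2024.

\bibitem{BK} R. M. Baron and D. A. Kenny. The moderator--mediator variable distinction in social psychological research. \emph{J. Pers. Soc. Psychol.} 51:1173--1182, 1986.

\bibitem{BFPM} S. Bongers, P. Forr\'e, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. \emph{Ann. Statist.} 49:2885--2915, 2021.

\bibitem{FA} S. Ferreira and C. K. Assaad. Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551, 2025.

\bibitem{FM17} P. Forr\'e and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

\bibitem{FM19} P. Forr\'e and J. M. Mooij. Causal calculus in the presence of cycles, latent confounders and selection bias. \emph{Proc. UAI}, 2019.

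\bibitem{FHW} F. Freni, L. Henckel and S. Weichwald. Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270, 2026.

\bibitem{Fulcher} I. R. Fulcher, I. Shpitser, S. Marealle and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. \emph{J. R. Stat. Soc. B} 82:199--214, 2020.

\bibitem{Meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. \emph{Proc. UAI}, 1995.

\bibitem{Pearl} J. Pearl. Causal diagrams for empirical research. \emph{Biometrika} 82:669--688, 1995.

\bibitem{PD} J. Pearl and R. Dechter. Identifying independencies in causal graphs with feedback. \emph{Proc. UAI}, 1996.

\bibitem{Shachter} R. D. Shachter. Bayes-ball: the rational pastime. \emph{Proc. UAI}, 1998.

\bibitem{SVR} I. Shpitser, T. VanderWeele and J. M. Robins. On the validity of covariate adjustment for estimating causal effects. \emph{Proc. UAI}, 2010.

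\bibitem{Spirtes} P. Spirtes. Directed cyclic graphical representations of feedback models. \emph{Proc. UAI}, 1995.

\bibitem{TP} J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. \emph{Proc. UAI}, 2002.

\bibitem{ZML} B. van der Zander, E. Mohammadi and M. Li\'skiewicz. Minimal front-door adjustment sets: fast algorithms for a generalized complete criterion. arXiv:2612.29405, 2026.

\bibitem{WR} C. Wu and E. Robeva. Generalization of Pearl's front-door criterion. arXiv:2604.15288, 2026.

\end{thebibliography}

\appendix
\section{Heuristic Derivation}

The following motivation is not used in any proof. In an acyclic linear Gaussian model, the mean of $F(\cdot\mid\x^*)$ is affine in $\x^*$. Its slope is the coefficient of $\X$ in the regression of $\Y$ on $\bT$, minus the coefficient of $\X$ in the regression of $\Y$ on $\bS$. This is the difference of coefficients familiar from mediation analysis \cite{BK}. Each coefficient expands formally as a signed sum over the walks from $\X$ to $\Y$ that are open given the regressors. Walks that avoid $\Z$ occur in both sums and cancel. Conditions (i) and (ii) say that only causal walks remain.

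\end{document}
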